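# How Many Queries Can One Corrupted Score Reroute? A Near-Tight Trade-off for Federated Linear Routing with a Fixed Number of Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

A corrupted score in a federated prompt router changes later decisions, which change later observations, which change further decisions. Regret and prediction-influence bounds do not measure this cascade. We count the decisions that differ from a corruption-free run with the same queries, noise and random seeds, and ask how small this count can be per unit of corruption. We consider $N$ clients, $T$ rounds, $Q=NT$ queries, a fixed number of prompts, and $d$-dimensional linear utilities with sub-Gaussian noise. Queries and corruptions are arbitrary but fixed in advance, and $T\ge d\max\{N,d\}$. Among routers with clean regret $R$, the optimal rate at unaffected clients is $\widetilde\Theta(\sqrt d\,Q/R)$. Up to logarithmic factors at the endpoints, this holds from the fully federated regret $\sqrt{dQ}$ to the isolated regret $N\sqrt{dT}$, beyond which the rate is zero. The upper bound comes from TAPER, a polynomial-time router in which an observation's weight falls smoothly to zero before the decision to collect it changes. The lower bound holds even when decisions do not affect what is learned. In the worst case, the feedback loop therefore costs at most a logarithmic factor.

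## 1 Introduction

Federated prompt routers pool evaluator scores across clients, so a score manipulated at one client can affect the others. The FedPTR paper (Anonymous, 2027) calls this *cross-client evaluation contamination* and emphasizes its sequential nature: altered routing decisions produce different future observations. Its experiments measure *routing disagreement* at unaffected clients. Its theory bounds two other quantities, regret and the direct contribution of corruption to a prediction along the realized trajectory.

Neither quantity controls disagreement. Regret is blind to switches between equally good prompts, although such switches change the responses that users receive. A direct influence bound holds the collected observations fixed, so it omits the loop. We therefore ask: **how many decisions of unaffected clients must one unit of corruption be able to change, once every downstream effect is counted?**

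Isolated clients have no spillover and regret of order $N\sqrt{dT}$. Suppose a federation improves this regret by a factor $g$. For a fixed number of prompts, linear utilities, exogenous inputs and $T\ge d\max\{N,d\}$, we show that the answer is

$$\widetilde\Theta\big(g\sqrt T\big)\ \text{ decisions per unit of corruption}$$

for all $g$ from a constant up to $\sqrt N$ divided by a polylogarithm. Expressed in terms of the gain from sharing, the answer does not depend on the dimension. At nearly optimal regret, one corrupted score need only change a $\widetilde O(Q^{-1/2})$ fraction of the decisions in expectation.

The obstacle is that a rerouted query replaces a whole noisy observation, however small the perturbation that caused it. Our router, TAPER, removes this discontinuity. Like FedPTR, it commits to a weight before seeing the score. Its weight measures how far the observation was from not being collected, and vanishes before that boundary is crossed.

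We make three contributions. (1) We formalize counterfactual rerouting per unit of corruption. (2) We construct TAPER and bound its rerouting through a contraction argument that covers both the estimates and the design matrices. (3) We prove a lower bound for all routers that matches within $O(\log Q)$ in the regime above.

## 2 Related Work

**Corrupted and federated bandits.** He et al. (2022) use uncertainty weights to obtain regret $\widetilde O(d\sqrt Q+dC)$ under a known corruption budget $C$, against a stronger adversary than ours. FedPTR builds on these weights. Liu et al. (2024) obtain a $\sqrt d\,C$ term for action-uniform corruption on a fixed action set. Jadbabaie et al. (2022) and Mitra et al. (2022) study Byzantine clients. These works bound lost reward, whereas we compare two trajectories.

**Stability of bandit decisions.** The closest results concern multi-armed bandits without contexts. Chen & Lu (2026) show that sublinear regret, multiplied by the worst-case standard deviation of pull counts, is $\Omega(T^{3/2})$. Their observation that low regret forces a steep response to the gap is a one-dimensional precursor of our lower bound. Wang et al. (2026) bound the effect of replacing one reward on their algorithm's final pull counts. Pull counts can agree while almost all individual decisions differ, as Section 4 illustrates. We know of no earlier tight trade-off for individual decisions under arbitrary contexts.

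**Replicability, privacy and Lipschitz algorithms.** Replicable bandits reproduce an entire trajectory under resampled noise (Esfandiari et al., 2023; Deb & Banerjee, 2026). Joint differential privacy limits how one score changes the law of other decisions. Used as a black box, it needs $\varepsilon\approx Q^{-1/2}$ to certify a total change of $\sqrt Q$. The $\sqrt{Q/\varepsilon}$ regret bound of Shariff & Sheffet (2018) then becomes $Q^{3/4}$, while we keep $\sqrt Q$. Our criterion is an online analogue of the algorithmic Lipschitz continuity of Kumabe & Yoshida (2023).

**Techniques.** We borrow independent regression layers (Auer, 2002; Chu et al., 2011), inverse-gap sampling (Abe & Long, 1999; Foster & Rakhlin, 2020), and exponential clocks (Buchbinder et al., 2013). Our treatment of the design matrix resembles the Lewis-weight contraction of Cohen & Peng (2015). Our lower bound uses integration by parts in the manner of score attacks (Cai et al., 2023). The new ingredients are the tapered weight and the resulting contraction.

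## 3 Threat Model and Counterfactual Rerouting

**Routing System.** An interaction $s$ has a round $t(s)\in[T]$ and a client $i(s)\in[N]$. It offers $K\ge2$ prompts with features $x_{s,a}\in\mathbb R^d$, where $\|x_{s,a}\|\le1$. Smaller libraries are padded by repetition. The trusted utility is $\mu_{s,a}=x_{s,a}^\top\theta$ with $\|\theta\|\le1$, and the gap is $\Delta_{s,a}=\max_b\mu_{s,b}-\mu_{s,a}$. A router chooses $a_s$ from the current features, its random seeds, and all data from earlier rounds.

**Evaluation Channel.** Serving prompt $a$ reveals the score

$$y_{s,a}=\mu_{s,a}+\epsilon_{s,a}+c_{s,a}.$$

The noise vectors $\epsilon_s$ are independent across interactions and have centered, 1-sub-Gaussian coordinates. An *instance* specifies the features, $\theta$ and the noise laws. The router knows neither $\theta$ nor the noise laws. Following FedPTR's exogeneity assumption, the features and the corruptions $c_{s,a}\in[-1,1]$ are fixed in advance. The budget, also unknown to the router, is

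$$C=\sum_s\bar c_s,\qquad \bar c_s=\max_a|c_{s,a}|.$$

Let $\mathcal U$ be the set of clients whose corruptions all vanish.

**Objectives.** Let $a_s(c)$ be the decision under corruption $c$. All runs share the same noise and seeds. Define

$$\mathrm{Reg}(c)=\mathbb E\sum_s\Delta_{s,a_s(c)},\qquad D(c)=\sum_s\Pr\big[a_s(c)\ne a_s(0)\big].$$

Let $D_{\mathcal U}(c)$ be the second sum restricted to $i(s)\in\mathcal U$. A router's *rerouting rate* is the supremum of $D_{\mathcal U}(c)/C$ over instances and nonzero corruptions. We write $S^*(R)$ for the infimum of this rate over routers with $\mathrm{Reg}(0)\le R$ on every instance.

## 4 Motivating Observation

Small prediction influence does not imply small disagreement. Run FedPTR with positive exploration coefficients, isotropic ridge initialization, and ties broken toward prompt 1. Let every query offer the features $e_1,e_2$, with $\theta=0$ and no noise.

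All clients then act alike, and a prompt's uncertainty depends only on how often it has been served. The clean run is $1,2,1,2,1,2,\dots$. Now add $h>0$ to one client's score in round 2. For sufficiently small $h$, this reverses every later tie and no strict comparison, giving $1,2,2,1,2,1,\dots$. The prediction influence is $O(h)$, yet

$$D_{\mathcal U}(c)=(N-1)(T-2).$$

For $N\ge2$ and $T\ge3$, the rerouting rate is infinite.

Randomization removes ties, but a second difficulty remains, which we describe only as intuition. If $D$ queries are rerouted, then $D$ noisy observations are replaced. Their sum moves by about $\sqrt D$, which can far exceed the original corruption and reroute further queries. This suggests making the *learning state* continuous in the scores, even though the decisions are discrete.

## 5 TAPER: Routing with Tapered Pre-Feedback Weights

Given a target regret $R$, set

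$$L=\lceil\log_2Q\rceil+1,\quad \gamma=\frac{2^{-14}}K,\quad M=\frac4\gamma,\quad q=\log_2K,$$

$$\eta=\frac R{40Q},\qquad \lambda=\frac{160Md\log(1+Q)}R,\qquad \nu=\frac{6LK\lambda}\eta. \tag{1}$$

Each interaction has independent seeds: a uniform layer $\ell_s\in[L]$, a uniform prompt $b_s\in[K]$, a uniform $U_s\in[0,1]$, and unit exponentials $Z_{s,1},\dots,Z_{s,K}$. Write $x_s=x_{s,b_s}$.

### 5.1 Layered Gap Estimates

Starting from $G^0_{s,a}=2$, layer $\ell$ refines the gap estimates $G=G^{\ell-1}$ into $G^+=G^\ell$. We suppress the layer index when it is clear. With the weights $W_r$ of Section 5.2, the server maintains for each layer

$$A_t=I+\sum_{t(r)<t}W_rx_rx_r^\top,\qquad \hat\theta_t=A_t^{-1}\sum_{t(r)<t}W_rx_r\,y_{r,b_r}.$$

For an interaction $s$ in round $t$, the client computes

$$f_{s,a}=x_{s,a}^\top\hat\theta_t,\quad \kappa_{s,a}=\|x_{s,a}\|_{A_t^{-1}},\quad H_{s,a}=G_{s,a}+M\kappa_{s,a},\quad \sigma_{s,a}=\eta+\gamma H_{s,a}.$$

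The layer's output is

$$G^+_{s,a}=\min\Big\{2,\ \max_b\varphi(f_{s,b}-f_{s,a},\ \sigma_{s,a}+\sigma_{s,b})\Big\},\qquad \varphi(u,v)=\frac{(u+v)_+^2}{v+u_+}. \tag{2}$$

Taking $b=a$ shows that $G^+_{s,a}\in[\eta,2]$.

### 5.2 Routing and Pre-Feedback Weights

If $U_sG^{\ell_s-1}_{s,b_s}\le\eta$, the client *probes* by serving $b_s$. Otherwise it serves $\arg\min_a Z_{s,a}(G^L_{s,a})^q$. Before seeing the score, it fixes the weight for layer $\ell$ as

$$W_s=\nu\,\mathbf 1\{\ell_s=\ell\}\Big(1-\sqrt{U_sH_{s,b_s}/\eta}\Big)_+^2. \tag{3}$$

Since $H\ge G$, a positive weight implies that $b_s$ was served, so the required score is available. At the boundary between probing and not probing, the weight is already zero. Clients upload only weighted sufficient statistics. Given the inverses $A_t^{-1}$, routing takes $O(LKd^2+LK^2)$ operations per query.

### 5.3 Theoretical Guarantees

Let $\iota=\log(2KQ)$. All statements refer to the model of Section 3.

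**Theorem 1 (upper bound).** *There is an absolute constant $c_0$ with the following property. Suppose that*

$$c_0K\big(\iota^{3/2}\sqrt{dQ}+\iota Nd\big)\le R\le Q. \tag{4}$$

*Then, on every instance and for every corruption, TAPER satisfies*

- *(a)* $\mathrm{Reg}(0)\le R$;
- *(b)* $D(c)\le c_0K\log K\,\sqrt{\iota d}\;\dfrac QR\,C$;
- *(c)* $\mathrm{Reg}(c)\le c_0\big(R+K^2\iota dC^2/R\big)$.

Part (b) counts all clients, holds for every budget, and has no additive term. Part (c) shows that utility is also protected. For fixed $K$, $T\ge Nd$, and FedPTR's budget $C\le\sqrt Q$, the smallest $R$ allowed by (4) gives regret $\widetilde O(\sqrt{dQ})$.

**Theorem 2 (lower bound).** *Let $N\ge2$. Suppose a router has $\mathrm{Reg}(0)\le R$ on every instance, where*

$$0<R\le\min\big\{N\sqrt{dT}/72,\ Q/(4\sqrt d)\big\}.$$

*For every $h\in(0,1/2]$, there are an instance and a corruption of a single interaction, with $C=h$, such that*

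$$D_{\mathcal U}(c)\ge\frac h{120}\sqrt{\frac d{\log(2Q)}}\;\frac QR.$$

*In this instance, every prompt reveals the same information.*

**Corollary 3.** *Fix $K$, and let $N\ge2$ and $T\ge d\max\{N,d\}$. There is a constant $c_K$ such that*

$$S^*(R)=\widetilde\Theta\big(\sqrt d\,Q/R\big)\quad\text{for}\quad c_K\iota^{3/2}\sqrt{dQ}\le R\le N\sqrt{dT}/72,$$

*with upper and lower bounds within a factor $O(\log Q)$. Moreover, $S^*(R)=0$ for $R\ge c_K\iota^{3/2}N\sqrt{dT}$.*

*Proof.* The condition on $T$ gives $Nd\le\sqrt{dQ}$ and $N\sqrt{dT}\le Q/\sqrt d$, so both theorems apply. For the last claim, run a separate copy of TAPER at each client and use Theorem 1(a) with $N=1$. If (4) admits no $R$ in that case, any isolated rule suffices, since its regret is at most $2T$ per client. ∎

Substituting $R=N\sqrt{dT}/g$ gives the rate $g\sqrt T$ from the introduction. Appendices A and B prove the two theorems.

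## 6 Conclusion

In the regime of Corollary 3, the gain from federation determines the unavoidable rerouting per unit of corruption up to a logarithmic factor. Tapered pre-feedback weights attain this rate with the entire feedback loop counted. Our results are theoretical, and the constants are large and unoptimized. The lower bound uses noise with a Gaussian component. The optimal dependence on a growing $K$ remains open, as do adaptively chosen queries and corruptions.

## Appendix A: Proof of Theorem 1

We show that an uncorrupted layer halves any perturbation of its input, and that corruption injects only a small perturbation. We then convert these facts into bounds on regret and decisions. The symbol $\lesssim$ hides absolute constants.

### A.1 Preliminaries

By (1), $\nu\lesssim K^2L\iota dQ/R^2$. For large $c_0$, condition (4) therefore gives

$$R\ge12,\quad \eta\le1,\quad \nu\le\tfrac1{64},\quad 2LKe^{-1/(2\nu)}\le\tfrac1Q,\quad \tfrac{NK\lambda}M\le\tfrac1{32}. \tag{5}$$

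Give each layer $\ell$ an independent copy $\epsilon^\ell_s$ of each noise vector, and take the actual noise to be $\epsilon_s^{\ell_s}$. This preserves the joint law of the seeds and the noise. By (3), layer $\ell$ reads only its own copy.

Let $\mathcal F^\ell_t$ be generated by the seeds of rounds $1,\dots,t$ and all noise copies of layers below $\ell$. Call an input $G$ to layer $\ell$ *admissible* if each $G_{s,a}$ lies in $[\eta,2]$ and is $\mathcal F^\ell_{t(s)-1}$-measurable. The layer's formulas make sense for every admissible input. Denote its output under corruption $c$ by $\Phi^c(G)$.

By induction on rounds, $A_{t(s)},\kappa_{s,a},H_{s,a}$ are $\mathcal F^\ell_{t(s)-1}$-measurable and $W_s$ is $\mathcal F^\ell_{t(s)}$-measurable. None of them depends on the layer's own scores. The output is admissible for layer $\ell+1$.

Since $H\ge\eta$ and $\int_0^1(1-\sqrt z)^2dz=1/6$,

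$$\mathbb E\big[W_s\mathbf 1\{b_s=a\}\mid\mathcal F^\ell_{t(s)-1}\big]=\lambda/H_{s,a}. \tag{6}$$

We also have $\kappa\le1$, $\kappa/H\le1/M$ and $W\le\nu$.

For $v>0$, checking the cases $u\ge0$, $-v\le u<0$ and $u<-v$ gives

$$u+v/2\le\varphi(u,v)\le(u+v)_+. \tag{7}$$

In these three cases, $\sqrt\varphi$ equals $\sqrt{u+v}$, $(u+v)/\sqrt v$ and $0$. Thus $\sqrt\varphi$ is locally Lipschitz, with both partial derivatives bounded by $v^{-1/2}$.

Define the metric

$$\mathrm{dist}(G,G')^2=\sum_s\max_a\Big(\sqrt{G_{s,a}}-\sqrt{G'_{s,a}}\Big)^2.$$

Suppose $(f,H)$ moves along a $C^1$ path indexed by $\tau\in[0,1]$, with dots denoting derivatives. Since $\sigma\ge\gamma H$, the speed of $\sqrt{G^+_{s,a}}$ is at most $2\max_b(|\dot f_{s,b}|+\gamma|\dot H_{s,b}|)/\sqrt{\gamma H_{s,b}}$. Hence

$$\mathrm{dist}\big(G^+(0),G^+(1)\big)\le\frac2{\sqrt\gamma}\int_0^1\Big(\sum_{s,a}\frac{(|\dot f_{s,a}|+\gamma|\dot H_{s,a}|)^2}{H_{s,a}}\Big)^{1/2}d\tau. \tag{8}$$

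### A.2 Three Lemmas for One Layer

Fix a layer and write $\mathcal F_t=\mathcal F^\ell_t$. Put $V_t=A_t^{-1}-A_{t+1}^{-1}\succeq0$.

**Lemma 4 (potential).** *For every admissible input and every $\mathcal F_{t-1}$-measurable vector $v$,*

$$\lambda\sum_{t(s)=t}\sum_a\frac{(x_{s,a}^\top A_t^{-1}v)^2}{H_{s,a}}\le\frac{16}{15}\,\mathbb E\big[v^\top V_tv\mid\mathcal F_{t-1}\big]. \tag{9}$$

*Moreover, $\lambda\,\mathbb E\sum_{s,a}\kappa_{s,a}^2/H_{s,a}\le\frac{16}{15}d\log(1+Q)$.*

*Proof.* Condition on $\mathcal F_{t-1}$. The matrices $B_s=W_sA_t^{-1/2}x_sx_s^\top A_t^{-1/2}$ of round $t$ are independent, and $B_s^2\preceq\nu B_s$. Let $B$ be their sum and let $\bar B=\mathbb EB$. By (6),

$$\operatorname{tr}\bar B=\lambda\sum_{t(s)=t}\sum_a\kappa_{s,a}^2/H_{s,a}\le NK\lambda/M.$$

So (5) gives $\mathbb EB^2\preceq\bar B^2+\nu\bar B\preceq\bar B/16$.

Now $A_t^{1/2}V_tA_t^{1/2}=I-(I+B)^{-1}\succeq B-B^2$. The expectation of this matrix is at least $\frac{15}{16}\bar B$. Evaluating at $A_t^{-1/2}v$ proves (9).

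Likewise, $\mathbb E\log\det(I+B)\ge\mathbb E\operatorname{tr}(B-B^2)\ge\frac{15}{16}\operatorname{tr}\bar B$. Sum over rounds and use $\log\det A_{T+1}\le d\log(1+Q)$. ∎

In the next two lemmas, fix $t_0\ge0$ and write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_{t_0}]$.

**Lemma 5 (contraction).** *If admissible inputs $G,G'$ agree in all rounds up to $t_0$, then*

$$\mathbb E_0\,\mathrm{dist}\big(\Phi^0(G),\Phi^0(G')\big)^2\le\tfrac14\,\mathbb E_0\,\mathrm{dist}(G,G')^2.$$

*Proof.* Feed the layer the admissible input $G(\tau)=\big((1-\tau)\sqrt G+\tau\sqrt{G'}\big)^2$. The weight (3) is $C^1$ in $H$. By induction on rounds, $A,\kappa,H,W,f$ are $C^1$ in $\tau$, and the derivatives of $A,\kappa,H,W$ have deterministic bounds. All derivatives vanish in rounds up to $t_0$.

Fix $\tau$. For an array $Y$, put $\|Y\|_*^2=\mathbb E_0\sum_{s,a}Y_{s,a}^2/H_{s,a}$. Let $\varrho^2=\mathbb E_0\,\mathrm{dist}(G,G')^2$. Since $H\ge G(\tau)$,

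$$\|\dot G\|_*\le2\sqrt K\,\varrho. \tag{10}$$

*Step 1: one quantity controls both $\dot\kappa$ and $\dot f$.* Fix $(s,a)$, and abbreviate $x=x_{s,a}$ and $A=A_{t(s)}$. In this step, sums over $r$ range over $t(r)<t(s)$. Define

$$J^2=J_{s,a}^2=\sum_r\frac{\dot W_r^2}{W_r}\,(x_r^\top A^{-1}x)^2.$$

Here $0/0=0$, noting that $W_r=0$ implies $\dot W_r=0$. Let $w=\dot AA^{-1}x$. For any vector $u$, Cauchy–Schwarz gives

$$u^\top w=\sum_r\dot W_r(u^\top x_r)(x_r^\top A^{-1}x)\le\|u\|_A\,J.$$

Hence $\|w\|_{A^{-1}}\le J$. From $2\kappa\dot\kappa=-x^\top A^{-1}w$ we obtain

$$|\dot\kappa_{s,a}|\le J_{s,a}/2, \tag{11}$$

which is also trivially true when $x=0$.

Write $\epsilon_r=\epsilon^\ell_{r,b_r}$. Without corruption, $\hat\theta-\theta=A^{-1}(\sum_rW_rx_r\epsilon_r-\theta)$. Differentiating gives

$$\dot f_{s,a}=\sum_r\dot W_r(x^\top A^{-1}x_r)\epsilon_r-\sum_rW_r(w^\top A^{-1}x_r)\epsilon_r+w^\top A^{-1}\theta.$$

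Given $\mathcal F_T$, all coefficients are fixed, and the $\epsilon_r$ are independent and centered with variance at most 1. The three terms have conditional $L^2$ norms at most $\sqrt\nu J$, $\sqrt\nu J$ and $J$. Therefore

$$\|\dot f\|_*\le\tfrac54\|J\|_*. \tag{12}$$

*Step 2: the loop through the design matrix has gain below one.* Put $z=U_rH_{r,b_r}/\eta$. On the event $\{\ell_r=\ell,\ z<1\}$, differentiating (3) gives $\dot W_r^2/W_r=\nu z\,(\dot H_{r,b_r}/H_{r,b_r})^2$. Elsewhere this ratio is zero. Since $\int_0^1z\,dz=1/2$,

$$\mathbb E\Big[\frac{\dot W_r^2}{W_r}\mathbf 1\{b_r=a\}\,\Big|\,\mathcal F_{t(r)-1}\Big]=\frac{3\lambda\dot H_{r,a}^2}{H_{r,a}^3}.$$

For each $r$ with $t(r)>t_0$, apply (9) with $v=x_r\dot W_r/\sqrt{W_r}$ in every round after $t(r)$. The matrices $V_t$ telescope, so

$$\lambda\|J\|_*^2\le\frac{16}{15}\,\mathbb E_0\sum_r\frac{\dot W_r^2}{W_r}\kappa_{r,b_r}^2=\frac{16\lambda}5\,\mathbb E_0\sum_{r,a}\frac{\kappa_{r,a}^2\dot H_{r,a}^2}{H_{r,a}^3}\le\frac{16\lambda}{5M^2}\|\dot H\|_*^2.$$

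Thus $M\|J\|_*\le1.8\|\dot H\|_*$. Since $\dot H=\dot G+M\dot\kappa$, inequality (11) yields

$$\|\dot H\|_*\le\|\dot G\|_*+0.9\|\dot H\|_*.$$

These norms are finite, so $\|\dot H\|_*\le10\|\dot G\|_*$. Then (12) and $M=4/\gamma$ give $\|\dot f\|_*\le6\gamma\|\dot G\|_*$.

*Step 3: integration.* By (8), Minkowski's inequality and (10), the conditional $L^2$ distance between the outputs is at most

$$\frac2{\sqrt\gamma}\cdot16\gamma\cdot2\sqrt K\,\varrho=64\sqrt{\gamma K}\,\varrho=\varrho/2.\qquad∎$$

**Lemma 6 (injection).** *Let $G$ be admissible, and suppose $e=c'-c$ vanishes in rounds before $t_0$. Put $p_r=W_r\kappa_{r,b_r}|e_{r,b_r}|$. Then*

$$\mathbb E_0\,\mathrm{dist}\big(\Phi^c(G),\Phi^{c'}(G)\big)^2\le\frac5{\gamma\lambda}\,\mathbb E_0\Big(\sum_rp_r\Big)^2,\qquad \mathbb E[p_r\mid\mathcal F_{t(r)-1}]\le\lambda\max_a|e_{r,a}|.$$

*Proof.* The two computations share $A,H,W$. Their predictions differ by $x_{s,a}^\top A_t^{-1}v_t$, where $v_t=\sum_{t(r)<t}W_rx_re_{r,b_r}$. This vector vanishes for $t\le t_0$. Apply (8) along the segment between the two sets of predictions, and then apply (9). The expected squared distance is at most

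$$\frac{64}{15\gamma\lambda}\,\mathbb E_0\sum_tv_t^\top V_tv_t.$$

On every sample path, the triangle inequality and telescoping give

$$\Big(\sum_tv_t^\top V_tv_t\Big)^{1/2}\le\sum_rW_r|e_{r,b_r}|\Big(\sum_{t>t(r)}x_r^\top V_tx_r\Big)^{1/2}\le\sum_rp_r.$$

The second claim follows from (6), $\kappa/H\le1/M$ and $K\le M$. ∎

### A.3 Clean Regret

Let $\mathcal E_s$ be the event that, in the clean run, $|f_{s,a}-\mu_{s,a}|\le2\kappa_{s,a}$ for all prompts and layers. In layer $\ell$, the ridge bias is at most $\kappa_{s,a}$. Given $\mathcal F_T^\ell$, the noise term is sub-Gaussian with variance proxy $\nu\kappa_{s,a}^2$. So (5) gives $\Pr[\mathcal E_s^c]\le1/Q$. The event $\mathcal E_s$ and all gap estimates at $s$ are independent of the seeds of $s$.

Work on $\mathcal E_s$ and drop the index $s$. In each layer, $|f_a-\mu_a|\le\sigma_a/2$. By (2) and (7),

$$\Delta_a\le G^\ell_a\le\Delta_a+\tfrac32\sigma_a+\max_b\big(\tfrac32\sigma_b-\Delta_b\big). \tag{13}$$

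The first inequality also holds for $\ell=0$.

Let $\Lambda_\ell=\sum_a\kappa_a^2/H_a$ in layer $\ell$. Then $M\kappa_a\le(H_a+M^2\Lambda_\ell)/2$, so $H_a\le2G_a^{\ell-1}+M^2\Lambda_\ell$. Define

$$m_0=2,\qquad m_\ell=m_{\ell-1}/2+3\eta+12M\Lambda_\ell.$$

We claim that $G^\ell_a\le2\Delta_a+m_\ell$ for all $a$. This holds for $\ell=0$. If it holds for $\ell-1$, then

$$\tfrac32\sigma_b\le6\gamma\Delta_b+\tfrac32\big(\eta+2\gamma m_{\ell-1}+4M\Lambda_\ell\big)\le\Delta_b+m_\ell/2,$$

and (13) proves the claim for $\ell$. In particular, $\min_aG_a^L\le m_L$. Unrolling the recursion and using Lemma 4,

$$\mathbb E\sum_sm_{s,L}\le1+6Q\eta+26Md\log(1+Q)/\lambda\le R. \tag{14}$$

Layer $\ell$ probes prompt $a$ with probability $\eta/(LKG_a^{\ell-1})$. By (13), probing costs at most $\eta$ per query.

The exponential clocks select $a$ with probability $\pi_a\propto(G_a^L)^{-q}$. By Hölder's inequality,

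$$\sum_a\pi_aG^L_a\le K^{1/q}\Big(\sum_a(G_a^L)^{-q}\Big)^{-1/q}\le2\min_aG^L_a. \tag{15}$$

The failure events contribute at most 2 in total. Hence

$$\mathrm{Reg}(0)\le4+13Q\eta+52Md\log(1+Q)/\lambda=4+0.65R\le R,$$

which proves (a).

### A.4 Rerouting

Let primes denote the corrupted run. Put

$$X_k=\mathrm{dist}(G^k,G'^k),\qquad \delta^k_s=\max_a\Big|\sqrt{G^k_{s,a}}-\sqrt{G'^k_{s,a}}\Big|.$$

*Bounding the state change.* Switch on the corruption for one pair (layer $\ell$, interaction $r$) at a time, in increasing order of layers. Consider the two hybrid computations on either side of step $(\ell,r)$. They agree below layer $\ell$, they are uncorrupted above it, and all their outputs agree through round $t_0=t(r)$.

Apply Lemma 6 to layer $\ell$ and Lemma 5 to each higher layer. Since $\mathcal F^\ell_{t_0}\subseteq\mathcal F^k_{t_0}$ for $k\ge\ell$, the distance $Y$ between their layer-$k$ outputs satisfies

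$$\mathbb E[Y^2\mid\mathcal F^\ell_{t_0}]\le4^{\ell-k}\frac5{\gamma\lambda}\,p_r^2.$$

Taking square roots before averaging gives $\mathbb EY\le2^{\ell-k}\sqrt{5\lambda/\gamma}\;\bar c_r$. Summing over all steps,

$$\mathbb EX_k\le2\sqrt{5\lambda/\gamma}\;C\lesssim\sqrt{\nu\eta/L}\;C. \tag{16}$$

*Bounding the decision change.* Condition on all noise and on the seeds of rounds before $t(s)$. Since all gap estimates are at least $\eta$,

$$\eta\,\Big|\frac1{G^k_{s,a}}-\frac1{G'^k_{s,a}}\Big|\le\Big|\log\frac{G^k_{s,a}}{G'^k_{s,a}}\Big|\le\frac{2\delta^k_s}{\sqrt\eta}.$$

So exactly one run probes with probability at most $\frac2{L\sqrt\eta}\sum_{k<L}\delta^k_s$. If both probe, they serve the same prompt.

For the clocks, let $\rho_a=(G^L_{s,a})^{-q}$ and $\omega=\max_a|\log(\rho_a/\rho'_a)|$. Both runs' clocks select $a$ with probability

$$\Big(\sum_b\max\{\rho_b/\rho_a,\ \rho'_b/\rho'_a\}\Big)^{-1}\ge e^{-2\omega}\pi_a.$$

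They therefore disagree with probability at most $2\omega\le4q\delta^L_s/\sqrt\eta$.

Finally, $\sum_s\delta^k_s\le\sqrt Q\,X_k$. By (16),

$$D(c)\le(2+4q)\sqrt{Q/\eta}\,\max_k\mathbb EX_k\lesssim q\sqrt{Q\nu/L}\;C\lesssim K\log K\sqrt{\iota d}\,\frac QR\,C.$$

This proves (b).

### A.5 Regret under Corruption

Apply Lemma 6 with $t_0=0$, input $G'^{\ell-1}$ and $e=c$. The variables $p_r-\mathbb E[p_r\mid\mathcal F_{t(r)-1}]$ are orthogonal, and $\mathbb Ep_r^2\le\nu\lambda\bar c_r$. Thus $\|\sum_rp_r\|_{L^2}\le\lambda C+\sqrt{\nu\lambda C}$. Together with Lemma 5, this gives

$$\|X_\ell\|_{L^2}\le\tfrac12\|X_{\ell-1}\|_{L^2}+\sqrt{5/(\gamma\lambda)}\,\big(\lambda C+\sqrt{\nu\lambda C}\big).$$

Since $X_0=0$ and $KC\le R+K^2C^2/R$,

$$\mathbb EX_\ell^2\lesssim K\lambda C^2+KC\lesssim R+K^2\iota dC^2/R. \tag{17}$$

On the clean run's event $\mathcal E_s$, we have $\Delta_{s,a}\le G^k_{s,a}\le2G'^k_{s,a}+2(\delta^k_s)^2$. Probing in the corrupted run therefore costs at most $2\eta+\frac2L\sum_{k<L}(\delta^k_s)^2$. By (15), its clock choice costs at most

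$$4\min_aG'^L_{s,a}+2(\delta^L_s)^2\le8m_{s,L}+10(\delta^L_s)^2.$$

Sum over $s$, add 2 for the failure events, and apply (14) and (17). This proves (c). ∎

## Appendix B: Proof of Theorem 2

Low regret forces decisions to respond to the scores. A client's own scores cannot supply enough of this response, and near-orthogonal queries make each of the remaining scores an inefficient source of it.

**The instances.** Put $\zeta=\sqrt{6\log(2Q)/d}$. Let $O_s$ be the set of earlier interactions of client $i(s)$. There are vectors $z_s\in\{\pm d^{-1/2}\}^d$ such that

$$|z_r^\top z_s|\le\zeta\quad(r\ne s),\qquad \sum_s\Big(\sum_{r\in O_s}(z_r^\top z_s)^2\Big)^{1/2}\le2Q\sqrt{T/d}. \tag{18}$$

Indeed, for independent uniform vectors, the first condition fails with probability at most $1/8$ by Hoeffding's inequality and a union bound. The second fails with probability at most $1/2$ by Jensen's and Markov's inequalities.

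Use two prompts $a=\pm1$, repeated if $K>2$. Give them features $az_s$ and noise $a(\xi_s+u_s)$. Here the variables $\xi_s\sim\mathcal N(0,1/2)$ and $u_s\sim\mathrm{Unif}[-h,h]$ are all independent, so the noise is 1-sub-Gaussian. Either prompt reveals exactly $z_s^\top\theta+\xi_s+u_s$.

Let $F_s(v)$ be the mean of $a_s$ when the revealed values are $v_r+\xi_r$. This function is a Gaussian convolution of a bounded function, so it is smooth with bounded derivatives. Define

$$m_s(\theta)=\mathbb E_uF_s\big((z_r^\top\theta+u_r)_r\big),\qquad P_{sr}(\theta)=\mathbb E_u\,\partial_rF_s\big((z_j^\top\theta+u_j)_j\big).$$

Then $\nabla m_s=\sum_rP_{sr}z_r$, and $P_{sr}=0$ unless $t(r)<t(s)$.

**Low regret forces a large response.** Let $\rho=2\sqrt{3d}\,R/Q\le1$. For $\theta$ uniform on the sphere of radius $\rho$, the second moment of $z_s^\top\theta$ is $\rho^2/d$ and the fourth is at most $3\rho^4/d^2$. Hölder's inequality gives $\mathbb E|z_s^\top\theta|\ge\rho/\sqrt{3d}=2R/Q$.

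The clean regret equals $\sum_s\big(|z_s^\top\theta|-m_s(\theta)z_s^\top\theta\big)$ and is at most $R$. Averaging over the sphere and applying the divergence theorem,

$$R\le\sum_s\mathbb E_{\rm sphere}\big[m_s(\theta)\,z_s^\top\theta\big]=\frac{\rho^2}d\sum_s\mathbb E_{\rm ball}\big[z_s^\top\nabla m_s(\theta)\big].$$

We can therefore fix a $\theta$ in the ball with

$$\sum_{s,r}(z_s^\top z_r)P_{sr}\ge\frac{Q^2}{12R}. \tag{19}$$

**Most of the response crosses clients.** Gaussian integration by parts gives $P_{sr}=2\,\mathbb E[a_s\xi_r]$. Since $|a_s|=1$,

$$\sum_{r\in O_s}(z_s^\top z_r)P_{sr}\le2\,\mathbb E\Big|\sum_{r\in O_s}(z_s^\top z_r)\xi_r\Big|\le\sqrt2\Big(\sum_{r\in O_s}(z_s^\top z_r)^2\Big)^{1/2}.$$

By (18), same-client terms contribute at most $3Q\sqrt{T/d}$ to (19). This is at most $Q^2/(24R)$ because $R\le N\sqrt{dT}/72$. Each remaining term has $|z_s^\top z_r|\le\zeta$. Hence some interaction $r$ satisfies

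$$\sum_{s:\,i(s)\ne i(r)}|P_{sr}|\ge\frac Q{24R\zeta}. \tag{20}$$

**One corrupted score realizes this response.** Let $m_s^\pm$ be the mean of $a_s$ when $u_r$ is replaced by $\pm h$. Integrating over $u_r$ gives $P_{sr}=(m_s^+-m_s^-)/(2h)$.

Consider the instance with $u_r$ replaced by zero. Let $c^\pm$ be the corruptions supported on interaction $r$ with $c^\pm_{r,a}=\pm ah$. Each has budget $h$ and affects only client $i(r)$. Under $c^\pm$, the mean of $a_s$ is $m_s^\pm$. Therefore

$$|m_s^+-m_s^-|\le2\Pr\big[a_s(c^+)\ne a_s(0)\big]+2\Pr\big[a_s(c^-)\ne a_s(0)\big].$$

Summing over the other clients' interactions and using (20),

$$D_{\mathcal U}(c^+)+D_{\mathcal U}(c^-)\ge\frac{hQ}{24R\zeta}.$$

One of the two corruptions attains at least half of this amount. Since $48\sqrt6<120$, the theorem follows. ∎
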